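# SHARP GROWTH ORDERS FOR CONTINUOUS VARIABLE PROGRAMMING WITH FINITELY SMOOTH CONVEX PIECES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much growth is certified by optimality conditions that are tested along rays. Suppose that a variable programming problem in $R^n$ has $k$ convex pieces of class $C^{r,\beta}$ ($r$ even, $0<\beta\le1$), that its objective is continuous near $x^*$, and that the objective grows at least like $t^r$ on each ray from $x^*$. We find the exact worst-case growth order in a full neighborhood of $x^*$. With $m=\min\{n,k\}$, this order equals $r^m$ if $\beta\ge 1-r^{1-m}$, and is larger otherwise. For a fixed index set and $C^{2,\beta}$ pieces that need not be convex, the semidefinite second-order sufficient condition of Wang and Wang is shown to give the sharp order $\max\{4,2+1/\beta\}$. For $C^2$ pieces it gives no rate at all. Constrained versions are included.

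*Mathematics subject classification:* 90C30, 90C46, 90C47.

*Key words:* Variable programming, Second-order optimality condition, Growth order, Hölder smoothness.

## 1. Introduction

Let $K=\{1,\dots,k\}$, and let $f_i,q_i$, $i\in K$, be continuous functions on $R^n$. The problem (VPI) of variable programming is

$$\min_{x\in R^n}\varphi(x),\qquad \varphi(x)=\max_{i\in I(x)}f_i(x),\qquad I(x)=\{i\in K\mid q_i(x)=\max_{l\in K}q_l(x)\}. \tag{1.1}$$

Its constrained form (VPII) is

$$\min\ \varphi(x)\quad\text{s.t.}\quad c_j(x)\le0,\quad j=1,\dots,p. \tag{1.2}$$

We call the $f_i$ the pieces. The choice $q_i\equiv0$ gives $I(x)\equiv K$, which is the ordinary minimax problem [3,9].

Jiao et al. [6] developed a first-order theory for these problems. Wang and Wang [13] gave second-order conditions, which they derived by examining $\varphi$ on each ray from a point $x^*$. We ask for the strongest conclusion that such conditions allow. We say that $\varphi$ has *growth order* $\gamma$ at $x^*$ if, for some $c>0$,

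$$\varphi(x)\ge\varphi(x^*)+c\|x-x^*\|^\gamma\quad\text{for all } x \text{ near } x^*. \tag{1.3}$$

For an even integer $r\ge2$, the *ray condition of order $r$* is

$$\liminf_{t\to0^+}\frac{\varphi(x^*+th)-\varphi(x^*)}{t^r}>0\quad\text{for every } h\ne0. \tag{1.4}$$

No uniformity in $h$ is required.

To compare (1.4) with [13], let $R(x^*)=\{i\in I(x^*)\mid f_i(x^*)=\varphi(x^*)\}$. Suppose that the pieces are $C^2$ and that $I(x^*+th)\cap R(x^*)$ is a fixed nonempty set $R'(x^*,h)$ for small $t>0$. Then the directional derivative is $d\varphi(x^*,h)=\max_{i\in R'(x^*,h)}\nabla f_i(x^*)^Th$. Let $R''(x^*,h)$ be the set of indices attaining this maximum. For $r=2$, (1.4) says that $d\varphi(x^*,\cdot)\ge0$ and

$$\max_{i\in R''(x^*,h)}h^T\nabla^2f_i(x^*)h>0\quad\text{whenever } h\neq0,\ d\varphi(x^*,h)=0.$$

This is the strict form of the necessary condition in [13, Theorem 2.2].

Explicit growth orders are known for algebraic data. Wang and Pang [12] treated convex quadratics, Kollár [7] maxima of polynomials, Borwein, Li and Yao [2] convex polynomials, and Guo, Jiao and Kim [4] continuous selections of polynomials. For one smooth convex function, the order along lines determines the order in a neighborhood; see Schulz [11], and [1,5,8] for related results. With several finitely smooth pieces, the Taylor remainder can be much larger than the growth to be proved, so the algebraic results do not apply.

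For $0<\beta\le1$, let $C^{r,\beta}$ denote the $C^r$ functions whose derivatives of order $r$ are locally Hölder continuous with exponent $\beta$. Define

$$\gamma_0=1,\qquad \gamma_{j+1}=\gamma_j+(r-1)\max\Big\{\gamma_j,\ \frac{\gamma_j-1}{\beta}\Big\}. \tag{1.5}$$

If $\beta=1$, then $\gamma_j=r^j$. If $\beta<1$ and $l$ is the least positive integer with $1-r^{-l}>\beta$, then

$$\gamma_j=r^j\quad(j\le l),\qquad \gamma_j=1+(r^l-1)\Big(1+\frac{r-1}{\beta}\Big)^{j-l}\quad(j\ge l).$$

Our main results are the following.

* If the pieces are convex and $C^{r,\beta}$, and $\varphi$ is continuous near $x^*$, then (1.4) gives the growth order $\gamma_{\min\{n,k\}}$. This is sharp for all $n,k,r,\beta$. For $C^r$ pieces no rate holds, already when $n=k=2$ (Theorems 2.1 and 2.2).
* If $I(x)\equiv K$ and the pieces are $C^{2,\beta}$, possibly nonconvex, then the condition of [13, Theorem 2.4] gives the sharp order $\max\{4,2+1/\beta\}$ (Theorems 2.3 and 2.4). Thus it guarantees quartic growth exactly when $\beta\ge1/2$.

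Some assumption beyond those of [13] is needed. Example 2.1 shows that Theorems 2.3–2.5 of [13] fail as stated when $\varphi$ is continuous at $x^*$ but not near it.

A continuous function is a *continuous selection* of finitely many functions if at each point it equals one of them. For convex pieces, this is the only structural property of $\varphi$ that we use, and it enters through the next lemma.

**Lemma 1.1.** *Let $u$ be a continuous selection of continuous convex functions $u_1,\dots,u_k$ on $[0,1]$.*

(a) *If $u_i(0)=0$ for all $i$, then $u(s)\le su(1)$ for $0<s\le1$.*

(b) *Suppose that $u(0)<\lambda$, and that for each $i$ either $u_i(1)<\lambda$, or $u_i>\lambda$ on $[0,1]$. Then $u(1)<\lambda$.*

*Proof.* (a) The function $v(s)=u(s)/s$ is a continuous selection of the nondecreasing functions $u_i(s)/s$ on $(0,1]$. Suppose $v(s_0)>v(1)$, and let $s_1<1$ be the last point at which $v=v(s_0)$. Then $v<v(s_1)$ on $(s_1,1]$. Some $u_i(s)/s$ agrees with $v$ along a sequence decreasing to $s_1$, and hence also at $s_1$. This contradicts its monotonicity.

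(b) Suppose $u(1)\ge\lambda$, and let $s>0$ be the first point with $u(s)=\lambda$. Some $u_i$ agrees with $u$ along a sequence $s_l$ increasing to $s$. Then $u_i(s_l)<\lambda=u_i(s)$, and convexity gives $u_i(1)\ge\lambda$. Both alternatives fail for this $i$. □

Below, $c$ and $C$ are positive constants that may change from line to line. In arguments with sequences we often omit the sequence index, and inequalities are meant for all large indices.

## 2. Growth Orders for Unconstrained Variable Programming

We first bound one convex function from below near the directions in which it is flat. The chain of subspaces $N_j$ in the proof is the one used in [11].

**Lemma 2.1.** *Let $r\ge2$ be an integer, even or odd, and let $0<\beta\le1$. Let $g$ be convex and $C^{r,\beta}$ near $0\in R^n$, with $g(0)=0$ and $\nabla g(0)=0$. Then*

$$N(g)=\{h\mid g(th)=o(|t|^r)\text{ as }t\to0\}$$

*is a subspace. Moreover, there is $c>0$ such that for all small $z\ne0$,*

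$$g(z)\ge c\,\sigma\min\big\{\sigma,\ (\sigma/\|z\|)^{1/\beta}\big\}^{r-1},\qquad \sigma=\operatorname{dist}(z,N(g)). \tag{2.1}$$

*Proof.* We use induction on $r$. For $r=2$ the argument makes no use of the induction hypothesis.

Note that $g\ge0$. For $1\le j\le r$ let $N_j=\{h\mid g(th)=o(|t|^j)\}$. These sets are subspaces, because $0\le g(th+th')\le\frac12g(2th)+\frac12g(2th')$. We have $N_1=R^n$ and $N_r=N(g)$. For $2\le j\le r$ put $W_j=N_{j-1}\cap N_j^\perp$. The Taylor terms of $g$ of degree less than $j$ vanish on $W_j$, and the term of degree $j$ is positive on $W_j\setminus\{0\}$. Hence

$$c\|v\|^j\le g(v)\le C\|v\|^j\quad\text{for small } v\in W_j. \tag{2.2}$$

For $M>0$, convexity gives

$$\pm M\nabla g(v)^Tw\le g(v\pm Mw)\le\tfrac12g(2v)+\tfrac12g(\pm2Mw).$$

Thus, when $v$ and $Mw$ are small,

$$|\nabla g(v)^Tw|\le M^{-1}\big[g(2v)+g(2Mw)+g(-2Mw)\big]. \tag{2.3}$$

Take unit vectors $e\in W_r$ and $u\in N_r$, and put $v=te$, $w=tu$. Then (2.2) and (2.3) give $\limsup_{t\to0^+}t^{1-r}|\nabla g(te)^Tu|\le C/M$ for every $M$. So the Taylor polynomial of degree $r-1$ of $t\mapsto\nabla g(te)^Tu$ is zero. The derivative of order $r-1$ of this function is $\beta$-Hölder, uniformly in $e$ and $u$. Therefore

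$$|\nabla g(v)^Tu|\le C\|v\|^{r-1+\beta}\|u\|\quad\text{for small } v\in W_r\text{ and all } u\in N_r. \tag{2.4}$$

We claim that there is $\eta\in(0,1]$ such that

$$g(z)\ge\eta\sigma^r\quad\text{whenever}\quad\|z\|\le\eta\ \text{ and }\ \|z\|\sigma^\beta\le\eta\sigma. \tag{2.5}$$

If not, there is a sequence $z\to0$ with $\sigma>0$, $\|z\|\sigma^\beta=o(\sigma)$ and $g(z)=o(\sigma^r)$. Write $z=v_2+\dots+v_r+u$ with $v_j\in W_j$ and $u\in N_r$. For $2\le j<r$ the function $g$ is $C^{j,1}$, so the induction hypothesis gives

$$\|v_j\|^j\le\operatorname{dist}(z,N_j)^j\le Cg(z)=o(\sigma^r).$$

In particular $\|v_j\|=o(\sigma)$ for $j<r$, and hence $\|v_r\|/\sigma\to1$. Put $v=v_r/2$. Since $\nabla g(v)^Tv\ge0$, the gradient inequality yields

$$g(z)\ge g(v)+\sum_{2\le j<r}\nabla g(v)^Tv_j+\nabla g(v)^Tu.$$

The first term is at least $c\sigma^r$. By (2.2) and (2.3), $\limsup\sigma^{-r}|\nabla g(v)^Tv_j|\le C/M$ for every $M$, so the sum is $o(\sigma^r)$. By (2.4), the last term is $O(\sigma^{r-1+\beta}\|z\|)=o(\sigma^r)$. This contradicts $g(z)=o(\sigma^r)$ and proves (2.5).

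Now let $\|z\|\le\eta$. We may assume $\sigma>0$. Put $y=\min\{\sigma,(\eta\sigma/\|z\|)^{1/\beta}\}$ and $z'=(y/\sigma)z$. The distance from $z'$ to $N_r$ is $y$, and $\|z'\|y^\beta\le\eta y$. By convexity and (2.5),

$$g(z)\ge(\sigma/y)g(z')\ge\eta\sigma y^{r-1},$$

which gives (2.1). □

From now on $r\ge2$ is even.

**Theorem 2.1.** *Let the pieces $f_i$, $i\in K$, be convex and $C^{r,\beta}$ near $x^*$, where $0<\beta\le1$. Assume that $\varphi$ is continuous near $x^*$ and satisfies (1.4). Then $\varphi$ has growth order $\gamma_m$ at $x^*$, where $m=\min\{n,k\}$. The same holds for every continuous selection of the $f_i$ that satisfies (1.4).*

*Proof.* Let $x^*=0$ and $\varphi(0)=0$. A piece with $f_i(0)\ne0$ is never equal to $\varphi$ near $0$. Since $\gamma_j$ increases with $j$, we may discard such pieces. Write $f_i=\ell_i+g_i$, where $\ell_i(x)=\nabla f_i(0)^Tx$. Each $g_i$ satisfies the assumptions of Lemma 2.1.

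Suppose that the conclusion fails. Then there is a sequence of nonzero points $x\to0$ with

$$\max\{\varphi(x),0\}=o(t^{\gamma_m}),\qquad t=\|x\|. \tag{2.6}$$

We shall transfer these small values to one fixed ray.

*Step 1: separation of scales.* After passing to a subsequence, there are fixed orthonormal vectors $e_1,\dots,e_{\bar l}$ such that

$$x=s_1e_1+\dots+s_{\bar l}e_{\bar l},\qquad s_l>0,\quad s_1/t\to1,\quad s_{l+1}=o(s_l).$$

Indeed, take $e_1=\lim x/t$ and $s_1=e_1^Tx$. Along a subsequence, the remainder $x-s_1e_1$ is either always zero or never zero. In the second case, repeat the construction with this remainder in $e_1^\perp$.

Put $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. If $\xi$ is a linear form and $l$ is the first index with $\xi(e_l)\ne0$, then

$$\xi(x)/s_l\to\xi(e_l). \tag{2.7}$$

We call $\xi$ *positive* or *negative* according to the sign of this limit.

*Step 2: choice of a subspace.* Call a pair of integers $(a,j)$ with $0\le a<j\le\bar l$ *admissible* if

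* $\ell_i$ is nonzero on $V_j$ for at least $a$ indices $i$, and
* $s_j\ge ct^{\gamma_a}$ along some subsequence, for some $c>0$.

The pair $(0,1)$ is admissible, and every admissible pair has $a\le\min\{n-1,k\}$. Choose an admissible pair with the largest $a$, pass to its subsequence, and put $V=V_j$ and $\sigma=t^{\gamma_a}$. Then

$$\ell_i(x)=o(t^{\gamma_{a+1}})\quad\text{whenever }\ell_i\text{ vanishes on }V. \tag{2.8}$$

Otherwise, let $j'>j$ be the first index with $\ell_i(e_{j'})\ne0$. By (2.7), $s_{j'}\ge ct^{\gamma_{a+1}}$ along a further subsequence. Then $(a+1,j')$ is admissible, contrary to the choice of $a$.

*Step 3: choice of a ray.* Divide $K$ into four sets.

* $K_+$ contains the $i$ for which $\ell_i$ is nonzero on $V$ and positive.
* $K_-$ contains the $i$ for which $\ell_i$ is nonzero on $V$ and negative.
* $K_0$ contains the $i$ for which $\ell_i$ vanishes on $V$ and $V\subseteq N(g_i)$.
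* $K_1$ contains the $i$ for which $\ell_i$ vanishes on $V$ and $V\not\subseteq N(g_i)$.

For $i\in K_1$, choose a positive form $\xi_i$ of norm one that vanishes on $N(g_i)$ but not on $V$. Then $\operatorname{dist}(z,N(g_i))\ge\xi_i(z)$ for all $z$. For $i\in K_+$, put $\xi_i=\ell_i$. Fix $h=\sum_{l\le j}\epsilon^le_l\in V$, with $\epsilon>0$ so small that

$$\xi_i(h)>0\quad(i\in K_+\cup K_1),\qquad \ell_i(h)<0\quad(i\in K_-).$$

By (2.7), $\xi_i(x)\ge cs_j\ge c\sigma$ for $i\in K_+\cup K_1$. For $0<y\le\sigma$, let $Z$ be the segment from $(y/\sigma)x$ to $yh$. Since $\sigma\le t$, every $z\in Z$ satisfies

$$\|z\|\le Cyt/\sigma,\qquad \xi_i(z)\ge cy\quad(i\in K_+\cup K_1). \tag{2.9}$$

*Step 4: the case $K_0\cup K_1\ne\emptyset$.* Here $a\le k-1$, so $a+1\le m$. Take

$$y=\min\{\sigma,(\sigma/t)^{1/\beta}\}.$$

By (1.5), $t^{\gamma_{a+1}}=\sigma y^{r-1}$, that is, $(y/\sigma)t^{\gamma_{a+1}}=y^r$. Lemma 1.1(a) and (2.6) show that $\varphi$ is at most $o(y^r)$ at the initial point of $Z$.

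For $i\in K_+$ we have $f_i\ge\ell_i\ge cy\ge cy^r$ on $Z$. For $i\in K_1$, (2.8) and $\ell_i(h)=0$ give $\ell_i=o(y^r)$ uniformly on $Z$. On the other hand, Lemma 2.1 and (2.9) give

$$g_i(z)\ge cy\min\{y,(\sigma/t)^{1/\beta}\}^{r-1}=cy^r,\qquad z\in Z.$$

Hence $f_i\ge cy^r$ on $Z$ for all $i\in K_+\cup K_1$.

At the final point of $Z$, we have $f_i(yh)<0$ for $i\in K_-$ and $f_i(yh)=o(y^r)$ for $i\in K_0$. Thus, for every sufficiently small fixed $\eta>0$, Lemma 1.1(b) eventually applies on $Z$ with $\lambda=\eta y^r$. It gives $\varphi(yh)<\eta y^r$. Since $h\neq0$ is fixed and $y\to0$, this contradicts (1.4).

*Step 5: the case $K=K_+\cup K_-$.* Take $y=\sigma$. Since $a\le m$, (2.6) shows that $\varphi(x)$ is at most $o(y)$. We have $f_i\ge cy$ on $Z$ for $i\in K_+$, and $f_i(yh)<0$ for $i\in K_-$. Lemma 1.1(b), with $\lambda=cy/2$, gives $\varphi(yh)<\lambda$. So $\varphi(yh)=f_i(yh)$ for some $i\in K_-$, and $\varphi(yh)<0$. This again contradicts (1.4). □

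**Corollary 2.1.** *Under the assumptions of Theorem 2.1, there is $c>0$ such that every Clarke subgradient $\zeta$ of $\varphi$ at a point $x$ near $x^*$ satisfies*

$$\|\zeta\|\ge c\,(\varphi(x)-\varphi(x^*))^{1-1/\gamma_m}.$$

*Proof.* For a continuous selection of $C^1$ functions, $\zeta$ is a convex combination of the gradients $\nabla f_i(x)$ with $f_i(x)=\varphi(x)$; see [10]. For $x$ near $x^*$ these indices satisfy $f_i(x^*)=\varphi(x^*)$. Convexity gives $\zeta^T(x-x^*)\ge\varphi(x)-\varphi(x^*)$. Now bound $\|x-x^*\|$ by Theorem 2.1. □

For sharpness we build a convex function that is nearly flat along a line whose slope changes from one scale to the next. A change of slope at radius $\rho$ destroys convexity. We restore it by a term that grows only linearly beyond that radius, and this is what makes the estimate match Lemma 2.1.

**Lemma 2.2.** *Let $t_\nu,\theta_\nu,\rho_\nu\in(0,1]$, $\nu\ge1$, satisfy*

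$$\theta_{\nu+1}\le\theta_\nu/2,\qquad 3\rho_\nu\le t_\nu,\qquad 2t_{\nu+1}\le\rho_\nu. \tag{2.10}$$

*Then there are a convex $C^r$ function $G$ on $R^2$ and a number $b>0$ such that*

$$G(u,v)=bv^r+o(\|(u,v)\|^r)\ \text{ at }0,\qquad G(t_\nu,\theta_\nu t_\nu)\le t_\nu\theta_\nu\rho_\nu^{\,r-1}\ \text{ for all }\nu. \tag{2.11}$$

*If $\theta_\nu=\rho_\nu^\beta$ for all $\nu$, where $0<\beta<1$, then $G$ is $C^{r,\beta}$.*

*Proof.* Write $z=(u,v)$, and note that $\rho_{\nu+1}\le\rho_\nu/6$. Let $\chi$ be a $C^\infty$ function that equals $0$ for $\|z\|\le2$ and $1$ for $\|z\|\ge3$.

Let $E(z)=E_0(\|z\|)$, where $E_0$ is $C^\infty$, $E_0=0$ on $[0,1]$, $E_0''>0$ on $(1,4)$, and $E_0''=0$ on $[4,\infty)$. Then $E$ is convex, $0\le E(z)\le C\|z\|$, and each derivative of $E$ of positive order is bounded. The Hessian of $E$ has the eigenvalues $E_0''$ and $E_0'/\|z\|$, so it is positive definite on $2\le\|z\|\le3$.

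Put $P_\nu(z)=(v-\theta_\nu u)^r$. These polynomials are convex. The polynomials $(P_\nu-P_{\nu+1})/\theta_\nu$ are homogeneous of degree $r$, with coefficients bounded independently of $\nu$. Hence there is one $M>0$ such that all the functions

$$U_\nu=\chi\,\frac{P_\nu-P_{\nu+1}}{\theta_\nu}+ME$$

have positive semidefinite Hessians on $2\le\|z\|\le3$. Each $U_\nu$ vanishes for $\|z\|\le1$. Its derivatives of orders $r$ and $r+1$ are bounded on $R^2$, uniformly in $\nu$. Define

$$\widetilde G(z)=v^r+\sum_{\nu\ge1}T_\nu(z),\qquad T_\nu(z)=\theta_\nu\rho_\nu^r\,U_\nu(z/\rho_\nu).$$

*Smoothness.* We have $\|D^rT_\nu\|\le C\theta_\nu$ and $\|D^{r+1}T_\nu\|\le C\theta_\nu/\rho_\nu$, and $T_\nu$ vanishes near $0$. So the series converges locally uniformly together with its derivatives up to order $r$. The Taylor polynomial of degree $r$ of $\widetilde G$ at $0$ is $v^r$. If $\theta_\nu=\rho_\nu^\beta$ and $\delta=\|z-z'\|$, then

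$$\|D^r\widetilde G(z)-D^r\widetilde G(z')\|\le C\sum_{\rho_\nu\le\delta}\rho_\nu^\beta+C\delta\sum_{\rho_\nu>\delta}\rho_\nu^{\beta-1}\le C\delta^\beta,$$

because both sums are dominated by geometric series.

*Convexity.* Put $E_l(z)=M\theta_l\rho_l^rE(z/\rho_l)$ and $\rho_0=\infty$. Since $P_l\to v^r$, the polynomial terms telescope, and

$$\widetilde G=P_\nu+\sum_{l\ge1}E_l\qquad\text{on } 3\rho_\nu\le\|z\|\le2\rho_{\nu-1}, \tag{2.12}$$

$$\widetilde G=P_{\nu+1}+T_\nu+\sum_{l\ne\nu}E_l\qquad\text{on } 2\rho_\nu\le\|z\|\le3\rho_\nu.$$

In each formula, every term has a positive semidefinite Hessian on the stated region. The regions cover $R^2\setminus\{0\}$, and $\widetilde G$ is $C^2$. Hence $\widetilde G$ is convex.

*Values.* The point $z_\nu=(t_\nu,\theta_\nu t_\nu)$ satisfies $3\rho_\nu\le\|z_\nu\|\le2t_\nu\le\rho_{\nu-1}$. Also $P_\nu(z_\nu)=0$, and $E_l(z_\nu)=0$ for $l<\nu$. By (2.12),

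$$\widetilde G(z_\nu)\le Ct_\nu\sum_{l\ge\nu}\theta_l\rho_l^{\,r-1}\le C_1t_\nu\theta_\nu\rho_\nu^{\,r-1}.$$

The function $G=\widetilde G/C_1$ has the required properties. □

**Theorem 2.2.** *Let $I(x)\equiv K$ and $x^*=0$.*

(a) *Let $n,k\ge1$, $m=\min\{n,k\}$ and $0<\beta\le1$. There are convex $C^{r,\beta}$ pieces and nonzero points $x^\nu\to0$ such that $\varphi(0)=0$, (1.4) holds, and $\varphi(x^\nu)\le\|x^\nu\|^{\gamma_m}$. Hence the order in Theorem 2.1 cannot be lowered.*

(b) *Let $n=k=2$, and let $\omega$ be any positive function on $(0,\infty)$. There are convex $C^r$ pieces and nonzero points $x^\nu\to0$ such that $\varphi(0)=0$, (1.4) holds, and $\varphi(x^\nu)\le\omega(\|x^\nu\|)$.*

*Proof.* (a) We insert Lemma 2.2 into the known chain of polynomials $x_j^r-x_{j+1}$ (see [2,7]). Put $t_1=1/3$ and $t_{\nu+1}=\frac12t_\nu^{\gamma_m}$. For $1\le j\le m$ we choose a convex $C^{r,\beta}$ function $G_j$, whose Taylor polynomial of degree $r$ at $0$ is $b_jv^r$ with $b_j>0$, such that

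$$G_j(t_\nu,t_\nu^{\gamma_{j-1}})\le t_\nu^{\gamma_j}\quad\text{for all }\nu. \tag{2.13}$$

Let $\kappa=(\gamma_{j-1}-1)/\beta$. If $\kappa\le\gamma_{j-1}$, then $\gamma_j=r\gamma_{j-1}$, and we take $G_j(u,v)=v^r$. Otherwise $\beta<1$, $j\ge2$ and $2\le\gamma_{j-1}<\kappa\le\gamma_m$. The numbers $\theta_\nu=t_\nu^{\gamma_{j-1}-1}$ and $\rho_\nu=t_\nu^\kappa$ then satisfy (2.10) and $\theta_\nu=\rho_\nu^\beta$. Since $t_\nu\theta_\nu\rho_\nu^{\,r-1}=t_\nu^{\gamma_j}$, Lemma 2.2 supplies $G_j$.

Define

$$F_j(x)=G_j(x_1,x_j)-x_{j+1}\quad(1\le j<m),\qquad F_m(x)=G_m(x_1,x_m)+\sum_{l>m}x_l^r. \tag{2.14}$$

Take these as the pieces, repeating $F_m$ if $k>m$.

Let $h\ne0$, and let $h_j$ be its last nonzero coordinate. If $j<m$, then $F_j(th)=b_jh_j^rt^r+o(t^r)$. If $j\ge m$, then $F_m(th)\ge ct^r$ for small $t>0$. So (1.4) holds.

Finally, put $x^\nu=(t_\nu^{\gamma_0},\dots,t_\nu^{\gamma_{m-1}},0,\dots,0)$. By (2.13),

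$$F_j(x^\nu)\le0\quad(j<m),\qquad F_m(x^\nu)\le t_\nu^{\gamma_m}\le\|x^\nu\|^{\gamma_m}. \tag{2.15}$$

(b) Starting from $t_1=1/3$, define

$$x^\nu=(t_\nu,t_\nu^r),\quad\theta_\nu=t_\nu^{r-1},\quad\rho_\nu=\min\{t_\nu/3,\ \omega(\|x^\nu\|)\},\quad t_{\nu+1}=\rho_\nu/2.$$

Then (2.10) holds. Take $f_1=x_1^r-x_2$, and let $f_2=G$ be given by Lemma 2.2. Condition (1.4) follows as in (a). Moreover, $f_1(x^\nu)=0$ and $f_2(x^\nu)\le\rho_\nu\le\omega(\|x^\nu\|)$. □

We turn to nonconvex pieces and a fixed index set, so that $R'(x^*,h)=R(x^*)$. Let $\mu_i\ge0$, $i\in R(x^*)$, have sum one, and suppose that

$$L=\sum_{i\in R(x^*)}\mu_if_i\quad\text{satisfies}\quad\nabla L(x^*)=0. \tag{2.16}$$

Put $H_\alpha=\{h\mid d\varphi(x^*,h)\le\alpha\|h\|\}$. The condition of [13, Theorem 2.4] asks for $\alpha,\delta,\epsilon>0$ such that

$$h^T\nabla^2L(x)h\ge0\quad\text{for }\|x-x^*\|<\delta,\ h\in H_\alpha, \tag{2.17}$$

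$$\max_{i\in R''(x^*,h)}h^T\nabla^2f_i(x^*)h\ge\epsilon\|h\|^2\quad\text{for } h\in H_\alpha\text{ with } h^T\nabla^2L(x^*)h=0. \tag{2.18}$$

Here we take $\mu$ to be a Lagrange multiplier, as the proof in [13] does, and we evaluate the Hessian in [13, (2.11)] at $x^*$.

**Theorem 2.3.** *Let $I(x)\equiv K$, and let the pieces be $C^{2,\beta}$ near $x^*$, where $0<\beta\le1$. Assume (2.16)–(2.18). Then $\varphi$ has growth order $\gamma=\max\{4,2+1/\beta\}$ at $x^*$, for all $n$ and $k$.*

*Proof.* Let $x^*=0$, $\varphi(0)=0$ and $A=\nabla^2L(0)$. We have $L\le\varphi$, and (2.16) gives $d\varphi(0,\cdot)\ge0$. Suppose that the conclusion fails. Then there is a sequence of nonzero points $x\to0$, with $t=\|x\|$, such that $\max\{\varphi(x),0\}=o(t^\gamma)$ and $x/t\to e$.

Taylor expansion gives $d\varphi(0,e)=0$ and $e^TAe\le0$. In particular $e$ is an interior point of the cone $H_\alpha$. By (2.17), $e$ is a local minimizer of the form $h^TAh$. Hence $Ae=0$ and $A$ is positive semidefinite.

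Write $x=u+v$ with $u\in\ker A$ and $v\perp\ker A$, and put $\sigma=\|v\|$. Then $u/t\to e$ and $\sigma=o(t)$, so (2.18) applies to $u$. It gives an index $i\in R(0)$ with $\nabla f_i(0)^Tu\ge0$ and $u^T\nabla^2f_i(0)u\ge\epsilon\|u\|^2$. Thus $f_i(u)\ge ct^2$, while $f_i(x)$ is at most $o(t^2)$. Since the pieces are locally Lipschitz,

$$\sigma\ge ct^2. \tag{2.19}$$

Put $y=\min\{\sigma,(\sigma/t)^{1/\beta}\}$ and $z=\eta yv/\sigma$, where $\eta\in(0,1/2]$ is fixed. Since $(x-z)/t\to e$, (2.17) shows that $L$ is convex on the segment from $z$ to $x$. Also $L(z)\ge0$, because $A$ is positive definite on $(\ker A)^\perp$. Using $\nabla L(z)=Az+O(\|z\|^{1+\beta})$ and $y^\beta t\le\sigma$, we obtain

$$L(x)\ge\nabla L(z)^T(x-z)\ge z^TA(v-z)-C(\eta y)^{1+\beta}t\ge(c\eta-C\eta^{1+\beta})\,\sigma y.$$

Here $c$ and $C$ do not depend on $\eta$. For small $\eta$, this and (2.19) give

$$\varphi(x)\ge c\,\sigma y\ge c\,t^2\min\{t^2,t^{1/\beta}\}=c\,t^\gamma,$$

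a contradiction. □

**Theorem 2.4.** *For no $\beta\in(0,1]$ can the order in Theorem 2.3 be lowered, even when $n=k=2$. For every positive function $\omega$ on $(0,\infty)$, there are two $C^2$ pieces on $R^2$, with $I(x)\equiv K$, that satisfy (2.16)–(2.18) and have*

$$\varphi(x^\nu)-\varphi(x^*)\le\omega(\|x^\nu-x^*\|)$$

*along a sequence $x^\nu\to x^*$ with $x^\nu\ne x^*$.*

*Proof.* Take the examples of Theorem 2.2 with $n=k=r=2$, and note that $\gamma_2=\max\{4,2+1/\beta\}$. In these examples $f_1=x_1^2-x_2$, and $f_2$ is convex with $f_2=bx_2^2+o(\|x\|^2)$. The multiplier $\mu=(0,1)$ satisfies (2.16) and (2.17). If $h^T\nabla^2L(0)h=0$, then $h_2=0$. In that case $R''(0,h)=\{1,2\}$ and $h^T\nabla^2f_1(0)h=2\|h\|^2$, so (2.18) holds. □

The next two examples, both of the classical Peano type, show that neither continuity nor convexity can be dropped from Theorem 2.1.

**Example 2.1.** On $R^2$ take

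$$f_1=\|x\|^2-x_2,\quad f_2=\|x\|^2+x_2,\quad q_1=2x_1^2,\quad q_2=x_2.$$

All four functions are convex, and $\varphi$ is continuous at $0$. For $h\ne0$, we have $R'(0,h)=\{2\}$ if $h_2>0$, and $R'(0,h)=\{1\}$ otherwise. So $\varphi(th)=t|h_2|+t^2\|h\|^2$ for small $t>0$. Thus the origin is stationary and (1.4) holds with $r=2$.

For the multiplier $\mu=(\frac12,\frac12)$, the matrix $\sum_{i\in R'(0,h)}\mu_i\nabla^2f_i(x)$ is the identity for all $x$ and all $h\ne0$. Hence the hypotheses of Theorems 2.3, 2.4 and 2.5 of [13] all hold. Nevertheless,

$$\varphi(t,\tfrac32t^2)=-\tfrac12t^2+\tfrac94t^4<0$$

for small $t\ne0$, so the origin is not a local minimizer.

**Example 2.2.** Let $I(x)\equiv\{1,2\}$, $f_1=x_1^2-x_2$ and $f_2=x_2-3x_1^2$. Then $\varphi$ is continuous and satisfies (1.4) at $0$ with $r=2$, but $\varphi(t,2t^2)=-t^2$.

**Remark 2.1.** For convex $C^2$ pieces and $I(x)\equiv K$, the ray condition of order 2 is the weakest condition on derivatives of order at most two at $x^*$ that forces a strict local minimum. Indeed, suppose that it fails for $h$. Replace the pieces by their second-order Taylor polynomials, which are convex. The new objective is at most $\varphi(x^*)$ at $x^*+th$ for small $t>0$.

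**Remark 2.2.** Suppose that the pieces are convex polynomials of degree at most $r$ and that $\varphi$ is continuous near $x^*$. If $x^*$ is a strict local minimizer, then (1.4) holds, and Theorem 2.1 gives the order $r^{\min\{n,k\}}$. For a fixed index set, the order obtained in [2] is

$$\min\Big\{\frac{(2r-1)^n+1}{2},\ \binom{n-1}{\lfloor (n-1)/2\rfloor}r^n\Big\}.$$

The result of [2] also covers nonisolated solutions, which we do not treat.

**Remark 2.3.** When $\beta<1-r^{1-m}$, the maximum of the functions (2.14) has least growth order $\gamma_m>r^m$. The maximum of their Taylor polynomials has order $r^m$. So the derivatives at $x^*$ certify a finite order but do not determine the least one. Letting $\beta$ vary shows that, for $m\ge2$, every real number $\gamma\ge r^m$ occurs as the least growth order.

## 3. Growth Orders for Constrained Variable Programming

Let $x^*$ be feasible for (VPII). As in [13], we pass to the function

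$$\psi(x)=\max\{\varphi(x)-\varphi(x^*),\ c_1(x),\dots,c_p(x)\}. \tag{3.1}$$

Then $\psi(x^*)=0$. If $x$ is feasible and $\psi(x)>0$, then $\psi(x)=\varphi(x)-\varphi(x^*)$. Hence a growth order for $\psi$ gives (1.3), with the same order, for feasible $x$.

**Theorem 3.1.** *Let all $f_i$ and $c_j$ be convex and $C^{r,\beta}$ near $x^*$, where $0<\beta\le1$. Assume that $\varphi$ is continuous near $x^*$ and that $\psi$ satisfies the ray condition of order $r$. Put $m=\min\{n,k+p\}$. Then there is $c>0$ such that*

$$\varphi(x)\ge\varphi(x^*)+c\|x-x^*\|^{\gamma_m}\quad\text{for all feasible } x\text{ near } x^*. \tag{3.2}$$

*For all $n,k,p\ge1$, $r$ and $\beta$, this order cannot be lowered, even if the gradients of the active constraints are linearly independent.*

*Proof.* Near $x^*$, the function $\psi$ is a continuous selection of $k+p$ convex $C^{r,\beta}$ functions. Theorem 2.1 gives (3.2).

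For sharpness, take $F_1,\dots,F_m$ from (2.14), and put $l=\min\{p,m-1\}$. Let $c_j=F_j$ for $j\le l$, and $c_j\equiv-1$ for $l<j\le p$. Since $1\le m-l\le k$, we can use $F_{l+1},\dots,F_m$, with repetitions if needed, as the pieces. Let $I(x)\equiv K$.

Near $0$ we have $\psi=\max_jF_j$, which satisfies the ray condition. The active constraint gradients are the negatives of distinct coordinate vectors. By (2.15), the points $x^\nu$ are feasible and $\varphi(x^\nu)\le\|x^\nu\|^{\gamma_m}$. □

The last theorem is the quantitative counterpart of [13, Theorem 3.6] for a fixed index set.

**Theorem 3.2.** *Let $I(x)\equiv K$, and let all $f_i$ and $c_j$ be $C^{2,\beta}$ near $x^*$, where $0<\beta\le1$. Assume that (2.16)–(2.18) hold for $\psi$, regarded as the maximum of the functions $f_i-\varphi(x^*)$ and $c_j$. Then there is $c>0$ such that*

$$\varphi(x)\ge\varphi(x^*)+c\|x-x^*\|^{\max\{4,\,2+1/\beta\}}\quad\text{for all feasible } x\text{ near } x^*.$$

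*Proof.* Apply Theorem 2.3 to $\psi$. □

**Example 3.1.** Take the convex program

$$\min\ G(x_1,x_2)\quad\text{s.t.}\quad x_1^2-x_2\le0,$$

where $G$ is convex and $C^2$, with $G(x)=bx_2^2+o(\|x\|^2)$ and $b>0$. As in the proof of Theorem 2.4, $\psi$ satisfies (2.16)–(2.18) at the origin. Theorem 3.2 and the functions constructed in Theorem 2.2 give three cases.

* If $G$ is $C^{2,\beta}$ with $\beta\ge1/2$, the growth order on the feasible set is $4$. The choice $G=x_2^2$ shows that this is sharp.
* If $G$ is $C^{2,\beta}$ with $\beta<1/2$, the growth order is $2+1/\beta$, and this is sharp for a suitable $G$.
* If $G$ is only $C^2$, the origin is still a strict minimizer, because $\psi$ is convex and satisfies (1.4). But $G$ can lie below any prescribed positive function of $\|x\|$ along a feasible sequence tending to $0$.

Thus Theorem 3.2 is sharp already for two variables and one quadratic constraint.
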